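\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\bG}{\overline{b}_{\rm G}}
\newcommand{\bB}{\overline{b}_{\rm B}}
\newcommand{\PC}{P_{\rm C}}
\newcommand{\PD}{P_{\rm D}}
\newcommand{\xG}{x_{\rm G}}
\newcommand{\xB}{x_{\rm B}}

\begin{document}

\begin{flushleft}
{\Large\textbf{A short proof of the equilibrium theorem for the trust game with binary seller reputations}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Ratings allow strangers to trade even though a seller gains by cheating. Masuda and Nakamura modeled this situation by a trust game between infinite populations of buyers, who have four strategies, and sellers, who have two strategies and a binary reputation. They located the equilibria by going through the possible mixtures of buyers' strategies, and they proved the stability of the cooperative equilibrium by evaluating a Jacobian in closed form. We give a shorter proof under the same assumptions: the gain $r$ from honest trade lies in $(0,1)$, and the two error probabilities lie in $(0,1/2)$. The buyers' best replies are determined by comparing one number, the honest sellers' share of all sellers' income, with two constants. This fact and the sign of one derivative yield all the Nash equilibria. They also show that the cooperative equilibrium, which exists when $r$ exceeds an explicit threshold, is locally asymptotically stable under the replicator dynamics. We amend the original statement in two places. One formula contains a sign misprint. In addition, a mixture discarded in the original proof is, above the same threshold, a Nash equilibrium in the usual sense, although it is a saddle.

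\section*{Introduction}

A customer who pays before delivery is at the mercy of the seller. If nothing restrains dishonest sellers, customers withdraw and the market fails \cite{Akerlof}. The prospect of losing future business can supply the restraint \cite{Klein}, and online marketplaces create this prospect by publishing ratings \cite{Resnick}. In evolutionary game theory, cooperation sustained by reputations is known as indirect reciprocity. Its classical models let every individual play both roles of the interaction \cite{Nowak}.

Masuda and Nakamura \cite{MN} studied a trust game in which the roles are permanent and only sellers are rated. Their main theorem (Proposition 2 of \cite{MN}) lists an uncooperative equilibrium, a cooperative equilibrium, and a singular family of equilibria, and it asserts that the cooperative equilibrium is asymptotically stable. Their proof, which is the only one that we know of, separately treats populations with one, two, and three or four buyers' strategies, with further subcases. It then computes the entries of a Jacobian and substitutes the coordinates of the equilibrium into them.

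The calculation is long because the distribution of reputations depends on what buyers do. As a result, the fraction of honest sellers at which a purchase becomes worthwhile varies with the buyers' population. We remove this dependence by weighting each seller by income. The thresholds then become constants, and the equilibria can be read off from the monotonicity of one function. The same monotonicity gives the local stability of the cooperative equilibrium whenever it exists. The proof covers the whole parameter range of \cite{MN} and uses none of the results proved there.

\section*{Model}

We recall the model of \cite{MN}.

\subsection*{Trust game}

Buyers and sellers form two infinite populations and are matched at random. If the buyer declines to buy, both players earn 0. Otherwise, a cooperating (C) seller ships the item and both earn $r$, whereas a defecting (D) seller earns 1 and leaves the buyer with $-1$. Throughout the paper, $0<r<1$.

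\subsection*{Social norms}

A seller's public reputation is good (G) or bad (B). It is rewritten after each sale and at no other time. A fraction $\theta\in[0,1]$ of the buyers are image scorers, who report G after C and B after D. The others are indifferent scorers, who always report G. The scoring type is independent of the buyer's strategy, and each report is reversed with probability $\mu\in(0,1/2)$. Thus a sale leaves a C seller with reputation B with probability $\mu$. It leaves a D seller with reputations B and G with probabilities
\begin{equation}
c_1=\mu+\theta(1-2\mu),\qquad c_2=1-c_1,
\end{equation}
respectively. Note that $\mu\le c_1\le 1-\mu$, and that $c_1=\mu$ only if $\theta=0$.

\subsection*{Strategies}

A buyer's strategy is the pair $(b_{\rm G},b_{\rm B})$ of probabilities of buying from G and B sellers. For a fixed $\epsilon\in(0,1/2)$, the strategies $i=1,2,3,4$ are Buy $(1-\epsilon,1-\epsilon)$, Disc $(1-\epsilon,\epsilon)$, AntiDisc $(\epsilon,1-\epsilon)$, and NoBuy $(\epsilon,\epsilon)$. A state consists of their fractions $y_1,\ldots,y_4$ and the fraction $x$ of C sellers. The population averages of $b_{\rm G}$ and $b_{\rm B}$ are
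\begin{equation}
\bG=\epsilon+(1-2\epsilon)(y_1+y_2),\qquad
\bB=\epsilon+(1-2\epsilon)(y_1+y_3).
\end{equation}

Two segments of buyers' populations are important below. On the \emph{Buy edge}, a fraction $s\in[0,1]$ of the buyers use Buy and the rest use Disc. On the \emph{NoBuy edge}, a fraction $s$ use NoBuy and the rest use Disc. Thus
\begin{equation}
(\bG,\bB)=
\begin{cases}
\bigl(1-\epsilon,\ \epsilon+(1-2\epsilon)s\bigr) & \text{on the Buy edge},\\
\bigl(1-\epsilon-(1-2\epsilon)s,\ \epsilon\bigr) & \text{on the NoBuy edge}.
\end{cases}
\label{eq:edges}
\end{equation}

\section*{Results}

\subsection*{Payoffs}

In one round, a C seller moves from G to B with probability $\mu\bG$ and from B to G with probability $(1-\mu)\bB$. The stationary odds of G to B are therefore $(1-\mu)\bB:\mu\bG$. For a D seller, they are $c_2\bB:c_1\bG$. Averaging over these distributions gives the sellers' payoffs
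\begin{equation}
\PC=\frac{r\bG\bB}{\mu\bG+(1-\mu)\bB},\qquad
\PD=\frac{\bG\bB}{c_1\bG+c_2\bB},
\label{eq:seller}
\end{equation}
and the payoff of a buyer whose strategy $i$ is $(b_{\rm G},b_{\rm B})$,
\begin{equation}
P_i=rx\,\frac{(1-\mu)\bB b_{\rm G}+\mu\bG b_{\rm B}}{\mu\bG+(1-\mu)\bB}
-(1-x)\,\frac{c_2\bB b_{\rm G}+c_1\bG b_{\rm B}}{c_1\bG+c_2\bB}.
\label{eq:buyer}
\end{equation}
As in \cite{MN}, Eqs.~\eqref{eq:seller} and \eqref{eq:buyer} define the game.

Let $S=x\PC+(1-x)\PD>0$ be the sellers' mean payoff, and let $R=\PC/\PD$, which does not depend on $x$. The C sellers' share of the sellers' income is
\begin{equation}
w=\frac{x\PC}{S}=\frac{xR}{xR+1-x}.
\label{eq:w}
\end{equation}
We also define the constants
\begin{equation}
\xG=\frac{c_2}{1-\mu+c_2},\qquad
\xB=\frac{c_1}{\mu+c_1},\qquad
r_{\rm c}=\frac{\mu(1-\epsilon)+(1-\mu)\epsilon}{c_1(1-\epsilon)+c_2\epsilon}.
\end{equation}
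Both $\xG$ and $\xB$ lie in $(0,1)$. If $\theta>0$, then $\xG<1/2<\xB$. If $\theta=0$, then $r_{\rm c}=1$.

\bigskip

\noindent\textbf{Proposition 1:}
\begin{enumerate}
\item[(a)] There are smooth positive functions $a_{\rm G}$ and $a_{\rm B}$ of the state, common to the four strategies, such that
\begin{equation}
P_i=a_{\rm G}\,(w-\xG)\,b_{\rm G}+a_{\rm B}\,(w-\xB)\,b_{\rm B}.
\label{eq:key}
\end{equation}
\item[(b)] If $\theta=0$, then $R=r$ in every state. If $\theta>0$, then on each of the two edges ${\rm d}R/{\rm d}s<0$, with $R=r/r_{\rm c}$ at $s=0$ and $R=r$ at $s=1$.
\end{enumerate}

\subsection*{Proof of Proposition 1}

By Eq.~\eqref{eq:seller}, we can write Eq.~\eqref{eq:buyer} as
\begin{equation}
P_i=\bigl[(1-\mu)x\PC-c_2(1-x)\PD\bigr]\frac{b_{\rm G}}{\bG}
+\bigl[\mu x\PC-c_1(1-x)\PD\bigr]\frac{b_{\rm B}}{\bB}.
\label{eq:regroup}
\end{equation}
Substituting $x\PC=Sw$ and $(1-x)\PD=S(1-w)$ gives (a), with $a_{\rm G}=(1-\mu+c_2)S/\bG$ and $a_{\rm B}=(\mu+c_1)S/\bB$.

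For (b), set $z=\bB/\bG$. Then
\begin{equation}
R=r\,\frac{c_1+c_2z}{\mu+(1-\mu)z},\qquad
\frac{{\rm d}R}{{\rm d}z}=-\frac{r(c_1-\mu)}{[\mu+(1-\mu)z]^2}.
\end{equation}
Hence $R=r$ if $\theta=0$, and ${\rm d}R/{\rm d}z<0$ if $\theta>0$. By Eq.~\eqref{eq:edges}, ${\rm d}z/{\rm d}s>0$ on each edge, and $z$ runs from $\epsilon/(1-\epsilon)$, where $R=r/r_{\rm c}$, to 1, where $R=r$. \hfill$\square$

\subsection*{Nash equilibria}

A state is a Nash equilibrium if every strategy in use is a best reply, i.e., earns the largest payoff available to its population in that state. It is strict if each population has only one best reply. The replicator dynamics are
\begin{equation}
\frac{{\rm d}y_i}{{\rm d}t}=y_i\bigl(P_i-\overline{P}\bigr),\qquad
\frac{{\rm d}x}{{\rm d}t}=x(1-x)(\PC-\PD)=S\,(w-x),
\label{eq:replicator}
\end{equation}
where $\overline{P}=\sum_i y_iP_i$. The last equality holds because both sides equal $x(\PC-S)$.

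\bigskip

\noindent\textbf{Proposition 2:} Let $0<r<1$, $0<\mu<1/2$, $0<\epsilon<1/2$, and $0\le\theta\le1$. The Nash equilibria of the game defined by Eqs.~\eqref{eq:seller} and \eqref{eq:buyer} are exactly the following.
\begin{enumerate}
\item Uncooperative equilibrium, for all parameter values: every buyer uses NoBuy, and $x=0$. This equilibrium is strict.

\item Cooperative equilibrium, for $r>r_{\rm c}$: the buyers mix Buy and Disc, with
\begin{equation}
y_1^*=\frac{(rc_1-\mu)(1-\epsilon)-(1-\mu-rc_2)\epsilon}{(1-\mu-rc_2)(1-2\epsilon)}\in(0,1)
\label{eq:y1}
\end{equation}
and $y_2^*=1-y_1^*$, and $x=\xB$. This equilibrium is locally asymptotically stable under Eq.~\eqref{eq:replicator}, with all four buyers' strategies allowed.

\item Singular equilibria, for $r=r_{\rm c}$: every buyer uses Disc, and $x$ is any number in $[\xG,\xB]$.

\item Saddle equilibrium, for $r>r_{\rm c}$: the buyers mix NoBuy and Disc, with
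\begin{equation}
y_4^*=\frac{(rc_1-\mu)(1-\epsilon)-(1-\mu-rc_2)\epsilon}{(rc_1-\mu)(1-2\epsilon)}\in(0,1)
\label{eq:y4}
\end{equation}
and $y_2^*=1-y_4^*$, and $x=\xG$. This equilibrium is unstable. Its Jacobian has one positive and three negative eigenvalues.
\end{enumerate}

Items 1--3 constitute Proposition 2 of \cite{MN}. Our statement departs from the arXiv version of that paper in two respects. First, the two terms in the numerator of Eq.~\eqref{eq:y1} are joined there by a plus sign. This is a misprint, and the derivation in \cite{MN} also leads to the minus sign. Second, the mixture in item 4 is declared there not to be Nash, on the ground that a small excess of Disc, with $x$ held fixed, makes Disc more profitable than NoBuy. We recover this property below, so a reader who discards the mixture for this reason obtains exactly the original list. Under the usual definition, however, the mixture is a Nash equilibrium, because a single buyer cannot move the population averages.

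\subsection*{Proof of Proposition 2}

The sellers can be in equilibrium only if $x=0$, $x=1$, or $R=1$. In each of these cases, Eq.~\eqref{eq:w} gives $w=x$. By Eq.~\eqref{eq:key}, the buyers' best replies are then decided by the signs of $x-\xG$ and $x-\xB$.

\subsubsection*{One seller's strategy}

The buyers' only best reply is NoBuy if $x=0$ and Buy if $x=1$. Against either of them, $R=r<1$ by Proposition 1(b), so the sellers' only best reply is D. Therefore, $x=0$ gives the strict equilibrium of item 1, and $x=1$ gives no equilibrium.

\subsubsection*{Mixture of two seller's strategies}

Let $0<x<1$. The sellers are in equilibrium if and only if $R=1$. This is impossible for $\theta=0$, in agreement with $r<r_{\rm c}=1$. For $\theta>0$ and $R=1$, the buyers' best replies are as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$x<\xG$ & $x=\xG$ & $\xG<x<\xB$ & $x=\xB$ & $x>\xB$\\ \hline
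NoBuy & NoBuy, Disc & Disc & Disc, Buy & Buy
\end{tabular}
\end{center}
A state is thus Nash if and only if $R=1$ and the buyers use only the strategies listed under $x$. Every column confines the buyers to the two edges, along each of which $R$ strictly decreases from $r/r_{\rm c}$ to $r<1$.

If $r<r_{\rm c}$, the equation $R=1$ has no solution on the edges. If $r=r_{\rm c}$, its only solution is pure Disc, which the table permits exactly for $\xG\le x\le\xB$. If $r>r_{\rm c}$, it has exactly one solution on each edge, and this solution has $0<s<1$. The table then permits exactly $x=\xB$ on the Buy edge and $x=\xG$ on the NoBuy edge.

To obtain Eqs.~\eqref{eq:y1} and \eqref{eq:y4}, write $R=1$ as $(1-\mu-rc_2)\bB=(rc_1-\mu)\bG$, where both sides are positive because $rc_2<1-\mu$, and substitute Eq.~\eqref{eq:edges}.

\subsubsection*{Stability}

We use the linearization theorem \cite{Khalil}: a rest point of a smooth vector field is asymptotically stable if all eigenvalues of the Jacobian have negative real parts, and it is unstable if one has a positive real part.

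We treat items 2 and 4 together, setting $(\sigma,x^*)=(1,\xB)$ for item 2 and $(\sigma,x^*)=(-1,\xG)$ for item 4. As coordinates, take $s$ (i.e., $y_1$ or $y_4$, respectively), $x$, and the fractions $y_j$ of the two unused strategies. The linearized equation for such a $y_j$ is ${\rm d}y_j/{\rm d}t=\lambda_jy_j$, where $\lambda_j$ is the equilibrium value of $P_j-\overline{P}$. The table shows that $j$ is not a best reply, so $\lambda_j<0$. Hence the Jacobian is block triangular, and its other two eigenvalues come from the invariant face on which both $y_j$ vanish.

On this face, Eqs.~\eqref{eq:key} and \eqref{eq:replicator} give
\begin{equation}
\frac{{\rm d}s}{{\rm d}t}=\sigma\alpha\,(w-x^*),\qquad
\frac{{\rm d}x}{{\rm d}t}=S\,(w-x),
\label{eq:face}
\end{equation}
where $\alpha>0$ is $(1-2\epsilon)s(1-s)$ times $a_{\rm B}$ for item 2 and times $a_{\rm G}$ for item 4. Both parentheses in Eq.~\eqref{eq:face} vanish at the equilibrium, so we need not differentiate $\alpha$ or $S$. At $R=1$, Eq.~\eqref{eq:w} and Proposition 1(b) give
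\[
\frac{\partial w}{\partial x}=1,\qquad
\frac{\partial w}{\partial s}=x(1-x)\frac{{\rm d}R}{{\rm d}s}=:-\kappa<0.
\]
The Jacobian of Eq.~\eqref{eq:face} is therefore
\begin{equation}
J=\begin{pmatrix}-\sigma\alpha\kappa & \sigma\alpha\\ -S\kappa & 0\end{pmatrix},
\qquad \operatorname{tr}J=-\sigma\alpha\kappa,\qquad \det J=\sigma\alpha S\kappa.
\end{equation}
For $\sigma=1$, the trace is negative and the determinant is positive, so both eigenvalues have negative real parts. For $\sigma=-1$, the determinant is negative, so one eigenvalue is positive and the other is negative. This proves Proposition 2. \hfill$\square$

\bigskip

At the saddle, $\partial w/\partial s<0$ also means that a small excess of Disc raises $w$ above $\xG$, so that Disc earns more than NoBuy. This is the property by which the mixture is discarded in \cite{MN}.

\subsection*{Indifferent and image scoring}

If all buyers are indifferent scorers, only the uncooperative equilibrium exists. For every $\theta>0$, Proposition 1(b) gives $r_{\rm c}<1$, so the cooperative equilibrium exists for $r$ sufficiently close to 1.

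An example with image scorers alone allows a direct check of the two amendments. Let $\theta=1$, $\mu=\epsilon=1/4$, and $r=5/7$, which exceeds $r_{\rm c}=3/5$. Equation~\eqref{eq:y1} gives $y_1^*=1/4$, whereas the plus sign would give $5/4$. The saddle is at $y_2=y_4=1/2$ and $x=1/4$. There, by Eqs.~\eqref{eq:seller} and \eqref{eq:buyer}, both types of sellers earn $2/7$, Disc and NoBuy earn $-1/7$, and Buy and AntiDisc earn $-3/7$. No individual gains by deviating.

\subsection*{Attractive basin of the cooperative equilibrium}

Masuda and Nakamura examined the attractive basins numerically. The monotonicity of $R$ also settles a part of this question, which is not needed for Proposition 2.

\bigskip

\noindent\textbf{Proposition 3:} Under the assumptions of Proposition 2, let $r>r_{\rm c}$. Every solution of Eq.~\eqref{eq:replicator} that starts with $y_3=y_4=0$, $0<y_1<1$, and $0<x<1$ converges to the cooperative equilibrium.

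\subsection*{Proof of Proposition 3}

On the Buy edge, $R$ and $\varphi=(1-2\epsilon)s(1-s)/\bB$ are functions of $s=y_1$. Equations~\eqref{eq:regroup} and \eqref{eq:replicator} give
\[
\frac{{\rm d}s}{{\rm d}t}=\PD\,\varphi\,\bigl[(\mu+c_1)(x-\xB)+\mu x(R-1)\bigr],\qquad
\frac{{\rm d}x}{{\rm d}t}=\PD\,x(1-x)(R-1).
\]
Following the construction of Lyapunov functions for predator--prey systems \cite{Hsu}, we set
\[
V=\int_{y_1^*}^{s}\frac{1-R(u)}{\varphi(u)}\,{\rm d}u
+(\mu+c_1)\int_{\xB}^{x}\frac{u-\xB}{u(1-u)}\,{\rm d}u.
\]
Then ${\rm d}V/{\rm d}t=-\mu x\PD(R-1)^2\le0$. Each integrand changes sign only at the lower limit of its integral, from negative to positive, and has simple poles at 0 and 1. The sublevel sets of $V$ are therefore compact, forward invariant subsets of $(0,1)^2$. LaSalle's principle \cite{Khalil} states that every solution in such a set approaches the largest invariant subset on which ${\rm d}V/{\rm d}t=0$. On this subset $R=1$, so $s=y_1^*$ is constant, and ${\rm d}s/{\rm d}t=0$ forces $x=\xB$. \hfill$\square$

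\section*{Discussion}

We have derived the theorem of Masuda and Nakamura from the identity \eqref{eq:key} and the sign of ${\rm d}R/{\rm d}z$. Mixtures that contain AntiDisc, or more than two buyers' strategies, need no separate treatment because they do not occur in the table of best replies. The cooperative, singular, and saddle equilibria are all solutions of the one equation $R=1$. Their explicit coordinates play no part in the stability argument, in which the cooperative equilibrium and the saddle differ only by the sign $\sigma$.

There is a simple reason why the income share is a convenient variable. The reputation under which a sale is made was assigned at the seller's preceding sale. Therefore, however buyers choose, a C seller makes a fraction $1-\mu$ of all sales under reputation G, and a D seller makes a fraction $c_2$. Moreover, a buyer gains what a C seller gains and loses what a D seller gains. Equation~\eqref{eq:regroup} expresses these two facts.

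Several ingredients come from earlier work. The model, items 1--3 of Proposition 2, the use of the linearity of $P_i$ in $(b_{\rm G},b_{\rm B})$, and the reduction of stability to a planar trace and determinant test are due to Masuda and Nakamura \cite{MN}. They also examined the mixture in item 4 and found its self-reinforcing character. The map from $x$ to $w$ is the familiar discrete-time replicator map, and the treatment of unused strategies by transversal eigenvalues is standard \cite{Hofbauer}. Chiba-Okabe and Plotkin \cite{Chiba} used threshold reasoning for a related market, in which a platform sets the rating probabilities and buyers respond optimally at once. In their model, the fraction of honest sellers settles where buying from a badly rated seller breaks even. Our contribution is the observation that the income share gives constant thresholds even when reputations depend on the evolving buyers, and that it brings the dynamics into the form of Eq.~\eqref{eq:face}.

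Our analysis of the full four-dimensional dynamics is local. The simulations in \cite{MN} suggest that the cooperative and uncooperative equilibria are the only attractors. Proposition 3 excludes other limit sets only in the interior of the face spanned by Buy and Disc, and we do not prove the general statement.

\end{document}
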